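# A Faster Quadratic Solver from Preprocessed Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the $d\times d$ linear system solved in each step of a subsampled Newton method, whose matrix is a regularized sum of rank-one terms. The best known running time for inverse-polynomial accuracy is $\tilde O(\mathrm{nnz}+k^\omega+d^2K)$. Here $K$ is an averaged condition number of the data matrix that ignores its $k$ largest singular values. For every fixed $\eta>0$, we replace the term $d^2K$ by
$$d^2K^{\eta}+d^{2-\gamma(d)}K,\qquad \gamma(d)=2^{-O(\sqrt{\log\log d})}.$$
We assume that the condition number is at most quasi-polynomial in $d$, and that bounds on $K$ and on the smallest eigenvalue are supplied. The dependence on $K$ thus falls from linear to $K^\eta$ for all $K\le d^{\gamma(d)}$. For much larger $K$ the saving is $d^{\gamma(d)}$, which is superpolylogarithmic but subpolynomial. The speedup comes from a deterministic data structure for exact integer matrix-vector products. Its constants are very large, so the result is purely asymptotic.

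**Keywords:** second-order optimization, linear systems, condition number, data structures

## 1. Introduction

Second-order methods for generalized linear models repeatedly solve systems $A\mathbf x=\mathbf b$ with
$$A=\sum_{i=1}^m(\mathbf v_i\mathbf v_i^\top+\lambda I)=V^\top V\succ0 .$$
Here $V$ stacks the rows $\mathbf v_i^\top\in\mathbb R^d$ on top of $\sqrt{m\lambda}\,I$. Theorem 15 of Agarwal, Bullins and Hazan (2017), as corrected in their erratum, solves such a system in time $\tilde O(md+d^2+d\sqrt{\kappa(A)d})$, up to factors of $\log(1/\varepsilon)$. Their $\kappa(A)$ is the finite-sum condition number that governs accelerated SVRG.

Later work has replaced this quantity by smaller ones. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $A$, and define
$$\bar\kappa_{k,p}=\Big(\frac1{d-k}\sum_{i>k}(\lambda_i/\lambda_d)^{p/2}\Big)^{1/p}.$$
This is a power mean of singular value ratios of $V$, and it is nondecreasing in $p$. The bound of Theorem 15 is at least of order $md+d^2\bar\kappa_{0,2}$. The strongest bound we know of is that of Dereziński and Sidford (2025), which is $\tilde O(\mathrm{nnz}(V)+k^\omega+d^2\bar\kappa_{k,p})$ for any constant $p>1/2$.

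If the singular values are spread evenly over an interval, the iterative part of each of these methods costs $d^2\sqrt{\lambda_1/\lambda_d}$, as does conjugate gradient. The number of matrix-vector products cannot be reduced in general (Dereziński, Epperly and Meyer, 2026). We reduce the cost of each product instead.

### 1.1 Overview of Our Contributions

Throughout, $\gamma(n)=2^{-c\sqrt{\log\log n}}$ for a sufficiently large absolute constant $c$.

**Theorem 1 (Fast Quadratic Solver).** *Fix $\eta\in(0,1)$. Suppose we are given $V$, $\mathbf b$, $\varepsilon\in(0,1/2)$, an integer $0\le k<d$, and numbers $0<\mu\le\lambda_d$ and $K\ge1$ such that*
$$\frac1d\sum_{i>k}(\lambda_i/\mu)^{1/4}\le\sqrt K. \tag{1}$$
*Suppose also that $K$ and $\lambda_1/\mu$ are at most $2^{\log^{O(1)}d}$. With probability at least $1-d^{-10}$, Algorithm 1 returns $\tilde{\mathbf v}$ with $\|\tilde{\mathbf v}-A^{-1}\mathbf b\|_A\le\varepsilon\|A^{-1}\mathbf b\|_A$. Its number of arithmetic operations is*
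$$\tilde O\Big(k^\omega+d^2K^\eta+\big(\mathrm{nnz}(V)+d^2+d^{2-\gamma(d)}K\big)\log(1/\varepsilon)\Big).$$

If $\mu$ is within a constant factor of $\lambda_d$, then (1) holds with $K=O(\bar\kappa_{k,1/2})$. The Euclidean guarantee of Theorem 15 follows on replacing $\varepsilon$ by $\varepsilon\mu/\|\mathbf b\|$. For inverse-polynomial $\varepsilon$, the bounds compare as follows.

| Source | Time, up to logarithmic factors |
|---|---|
| Agarwal, Bullins and Hazan (2017) | at least $md+d^2\bar\kappa_{0,2}$ |
| Agarwal et al. (2020) | $md+d^2\bar\kappa_{0,2}$ |
| Dereziński and Sidford (2025) | $\mathrm{nnz}(V)+k^\omega+d^2\bar\kappa_{k,p}$, for fixed $p>1/2$ |
| Theorem 1 | $\mathrm{nnz}(V)+k^\omega+d^2\bar\kappa_{k,1/2}^{\,\eta}+d^{2-\gamma(d)}\bar\kappa_{k,1/2}$ |

The condition number term improves by a factor of order $\min\{K^{1-\eta},d^{\gamma(d)}\}$. The factor $d^{\gamma(d)}$ eventually exceeds $2^{(\log d)^{1-\delta}}$ for every fixed $\delta>0$, but it is $d^{o(1)}$. We also reach the endpoint $p=1/2$, where the earlier bound loses a subpolynomial factor. The smallest admissible $p$ is the subject of Problem 2.6 of Amsel et al. (2026).

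The main ingredient is the following data structure.

**Theorem 2 (Matrix-vector products).** *Fix $\eta\in(0,1)$ and let $1\le G\le n^{4\gamma(n)}$. Any $n\times n$ matrix $M$ of $\beta$-bit integers can be preprocessed deterministically in $O(n^2G^\eta\log n)$ operations. Afterwards, for any vector $x$ of $\beta$-bit integers, $Mx$ can be computed exactly in $O(\beta n^2/G)$ operations. All operations are on integers of $O(\beta+\log n)$ bits.*

The preprocessing overhead $G^\eta$ is much smaller than the saving $G$, and this is what produces $K^\eta$. The speedup does not rely on unbounded precision, as the next statement shows.

**Corollary 3.** *Fix $\eta\in(0,1)$. Let $A$ and $\mathbf b$ be given explicitly with $O(\log d)$-bit integer entries. Suppose $\mu I\preceq A\preceq\kappa\mu I$ for known $\mu>0$ and $\kappa$, and that $\kappa,1/\varepsilon\le d^{O(1)}$. A vector within distance $\varepsilon\|\mathbf b\|$ of $A^{-1}\mathbf b$ can be computed deterministically in $\tilde O(d^2\kappa^\eta+d^{2-\gamma(d)}\sqrt\kappa)$ bit operations.*

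### 1.2 Related Work

**Linear systems.** Dereziński and Yang (2024) and Dereziński, Musco and Yang (2025) gave fast solvers for systems with $k$ large singular values. Our preconditioning chain follows the alternating primal-dual recursion of Dereziński and Sidford (2025), with a different schedule of regularizers. Matrix multiplication is now possible with any exponent $\omega>9/4$ (OpenAI, 2026). For $k=0$, our improvement therefore matters up to about $K=d^{1/4}$, beyond which a direct solve is faster.

**Preprocessed products.** Over fixed finite semirings, Williams (2007) saves a factor $\log^2n$ by table lookup. Larsen and Williams (2017) save an amortized factor $2^{\Omega(\sqrt{\log n})}$ over the Boolean semiring, which does not give integer products. Ramkumar, Raviv and Tamo (2023) study the trade-off between storage and access for quantized linear queries. The data structures of Alman and Vassilevska Williams (2026) and Alman, Nogler and Vassilevska Williams (2027) return entries of a product whose two factors are both known in advance. An iterative solver does not know its vectors in advance, and we do not use these results.

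**Borrowed ideas.** Our base case is the coded caching scheme of Maddah-Ali and Niesen (2014), with the possible queries playing the role of users. The amplification step draws on three sources:

- hashing followed by a vote, as in CountSketch (Charikar, Chen and Farach-Colton, 2002);
- set systems with small intersections (Nisan and Wigderson, 1994);
- error reduction through a polynomial for majority, as used for probabilistic rank (Alman and Williams, 2017).

Confining unwanted terms to a small subspace is the principle of interference alignment (Cadambe and Jafar, 2008).

### 1.3 Organization of the Paper

Section 2 collects two standard tools. Section 3 proves Theorem 2. Section 4 presents the solver and proves Theorem 1 and Corollary 3.

## 2. Preliminaries

Logarithms are in base two, and $\tilde O$ hides factors polylogarithmic in $d$. Constants may depend on $\eta$ unless they are called absolute. We write $\|\mathbf x\|_A=\sqrt{\mathbf x^\top A\mathbf x}$, and $\sigma_i(X)$ for the $i$-th largest singular value of $X$. The constant $\omega\le3$ is such that $n\times n$ matrices can be multiplied, and positive definite ones inverted, in $O(n^\omega)$ operations. A procedure *applies $M$ with error $\delta$* if, on every input $\mathbf x$, it returns a vector within $\delta\|\mathbf x\|$ of $M\mathbf x$.

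**Lemma 4 (Sketching).** *Let $\nu>0$ and $1\le s\le d^2$, and suppose $\sum_i\min\{1,\sigma_i(X)^2/\nu\}\le s$. There is a procedure $\mathrm{Sketch}(X,s)$ that returns a matrix $Y$ with $O(s\log d)$ rows such that, with probability at least $1-d^{-11}$,*
$$\tfrac12(X^\top X+\nu I)\preceq Y^\top Y+\nu I\preceq\tfrac32(X^\top X+\nu I).$$
*Its running time is $\tilde O(\mathrm{nnz}(X))$ plus the size of $Y$.*

**Proof.** We use Theorem 1 of Cohen, Nelson and Woodruff (2016) with the sparse embedding of Cohen (2016). They give a random $\Pi$ with $O(s\log d)$ rows and $O(\log d)$ nonzeros per column. For any fixed $U$, with the stated probability,
$$\|U^\top\Pi^\top\Pi U-U^\top U\|\le\tfrac14\big(\|U\|^2+\|U\|_F^2/s\big).$$
Take $U=X(X^\top X+\nu I)^{-1/2}$, for which $\|U\|\le1$ and $\|U\|_F^2\le s$, and return $Y=\Pi X$. ∎

We also need the method of Polyak (1964) in the presence of errors.

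**Lemma 5 (Inexact iteration).** *Let $M$ and $B$ be symmetric with eigenvalues in $[1/\Delta,\Delta]$, where $\Delta\ge2$. Suppose $B/\Lambda\preceq M\preceq B$ with $1\le\Lambda\le\Delta^2$. Let $\delta\in(0,1)$ and $s=1-\Lambda^{-1/2}$. Starting from $\mathbf x_{-1}=\mathbf x_0=0$, let*
$$\mathbf x_{i+1}=\mathbf x_i+B^{-1}(\mathbf b-M\mathbf x_i)+s^2(\mathbf x_i-\mathbf x_{i-1})+\xi_i,\qquad \|\xi_i\|\le\delta\Delta^{-10}(\|\mathbf b\|+\|\mathbf x_i\|).$$
*Then $\|\mathbf x_i-M^{-1}\mathbf b\|\le\delta\|\mathbf b\|$ after $O(\sqrt\Lambda\log(\Delta/\delta))$ steps. The condition on $\xi_i$ holds if $M$ and $B^{-1}$ are applied with error $\delta\Delta^{-13}$.*

**Proof.** Put $\mathbf e_i=B^{1/2}(\mathbf x_i-M^{-1}\mathbf b)$ and $Y=B^{-1/2}MB^{-1/2}$. Then
$$\mathbf e_{i+1}=((1+s^2)I-Y)\mathbf e_i-s^2\mathbf e_{i-1}+B^{1/2}\xi_i .$$
Every eigenvalue $y$ of $Y$ lies in $[(1-s)^2,1]$, so $|1+s^2-y|\le2s$. Both characteristic roots of the recurrence therefore have modulus $s$, and its impulse response after $i$ steps is at most $(i+1)s^i$. These bounds sum to $\Lambda$, so
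$$\|\mathbf x_i-M^{-1}\mathbf b\|\le(2i+1)s^i\Delta^2\|\mathbf b\|+\Delta^3\max_{l<i}\|\xi_l\| .$$
Since $(2i+1)s^i\le2\Lambda$, induction on $i$ shows that $\|\mathbf x_i\|\le3\Delta^4\|\mathbf b\|$ and that the last term is at most $\delta\|\mathbf b\|/2$. The first term falls below $\delta\|\mathbf b\|/2$ within the stated number of steps.

Finally, applying $M$ and $B^{-1}$ with error $\delta'\le1$ gives $\|\xi_i\|\le3\Delta\delta'(\|\mathbf b\|+\|\mathbf x_i\|)$. ∎

## 3. Fast Matrix-Vector Products

### 3.1 Outline

It suffices to treat Boolean query vectors. The construction has four parts.

- A scheme of constant size doubles the storage and reads only a small constant fraction of it.
- For a much wider matrix, we build an operator that equals the query bit $x_j$ times the identity, plus an error. Its sum over all columns $j$ can be evaluated from a short precomputed summary. The error is itself a narrow matrix-vector product, so the scheme already built saves a factor $G$ on it.
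- We combine $2h-1$ commuting copies of this operator with the majority polynomial. Because $x_j$ is Boolean, all terms with fewer than $h$ errors cancel. Each remaining term contains a tensor product of $h$ errors, on which we save about $G^h$.
- We repeat the last two parts with growing $h$.

### 3.2 Schemes and the Base Case

We work in the ring $\mathcal R=\mathbb Z/(2^a+1)$ of Schönhage and Strassen (1971), where $a$ is a power of two. For each power of two $q$ with $2\le q\le2a$, the element $\zeta=2^{2a/q}$ satisfies $\zeta^{q/2}=-1$, and $2$ is invertible. Hence the Fourier transform over any group $H=\mathbb Z_q^l$ is invertible over $\mathcal R$, diagonalizes shifts, and costs $O(\log|H|)$ operations per entry.

**Definition 6.** A family $F(x)$ of matrices over $\mathcal R$ with $n$ columns has *cost* $(\rho,S,z)$, where $S,z\ge1$, if
$$F(x)=R\,\Gamma(x)\,T$$
with $R$ and $T$ independent of $x$, and the following hold.

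1. $\Gamma(x)$ has at most $\rho n$ nonzero entries.
2. $T$ has at most $Sn$ rows and is computed by a linear circuit with at most $zSn$ gates.
3. All dimensions are at most $2^z$. The matrix $R$, the circuit and, given $x$, the matrix $\Gamma(x)$ can be written down in time $2^z$.

A *scheme* of width $L$ and height $N$ is such a factorization of the maps $\mathcal R^{N\times L}\to\mathcal R^N$, $M\mapsto Mx$, for $x\in\{0,1\}^L$.

Thus $T$ is the preprocessing, $S$ is the storage overhead, and $\rho$ measures the work of a query.

**Lemma 7.** *Let $F_1,\dots,F_l$ have costs $(\rho_i,S_i,z)$. The first two cost parameters combine as follows.*

- *(a) The tensor product has $(\prod\rho_i,\prod S_i)$.*
- *(b) The sum has $(\sum\rho_i,\sum S_i)$.*
- *(c) The block-diagonal matrix with blocks $F_i$ has $(\max\rho_i,\max S_i)$.*
- *(d) A linear combination of $l$ members of the single family $F_1$ has $(l\rho_1,S_1)$.*
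- *(e) Let $R_0$ and $T_0$ be fixed, where $T_0$ has $n_0$ columns, $\vartheta n_0\ge n_0$ rows and a circuit with at most $z\vartheta n_0$ gates. Then $R_0F_1T_0$ has $(\vartheta\rho_1,\vartheta S_1)$.*

*The third parameter is $O(lz)$ in (a) and $O(z+\log l)$ otherwise, with absolute constants. Here we assume that $R_0$, $T_0$, and the members and coefficients used for a given query can be computed in time $2^{O(z)}$.*

**Proof.** For (a), take tensor products of the three factors and apply the $T_i$ one at a time. This uses at most $lz\prod_iS_in_i$ gates, where $n_i$ is the number of columns of $F_i$. For (b) and (c), keep the encodings side by side. For (d), keep $R$ and $T$ and combine the matrices $\Gamma$. For (e), compose. ∎

**Lemma 8 (Base case).** *For every power of two $L\ge2$ there is a scheme of width $L$ and cost $(2/L,2,z)$, where $z$ depends only on $L$.*

**Proof.** Let $l=2^L/L$. Index the rows by the $l$-element subsets $U$ of $\{0,1\}^L$, so that $N=\binom{2^L}{l}$, and write $m(U)\in\mathcal R^L$ for row $U$. Store all rows. For every $(l+1)$-element subset $U'$, also store
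$$p(U')=\sum_{y\in U'}\langle y,m(U'\setminus\{y\})\rangle .$$
There are $N(2^L-l)/(l+1)\le NL$ such sums.

On query $x$, read the $N/L$ rows with $x\in U$, and read $p(U\cup\{x\})$ for each $U$ with $x\notin U$. This is at most $2N$ values. For $x\notin U$,
$$\langle x,m(U)\rangle=p(U\cup\{x\})-\sum_{y\in U}\langle y,m((U\cup\{x\})\setminus\{y\})\rangle,$$
and every row on the right has been read. So $Mx$ is a linear function of the values read.

Give $R$ a separate group of columns implementing this function for each $x$. The matrix $\Gamma(x)$ copies the values read into that group. ∎

### 3.3 Amplification

**Lemma 9.** *Let $u\ge2^{12}$ be a power of two with $u^7\le a$, and let $1\le h\le u$ be an integer. Suppose there is a scheme of width $2^r$ and cost $(2^{-g},S,z)$, where $u^2\le g\le r\le ug$. Then there is a scheme of width $2^{4hr}$ and cost*
$$\Big(2^{-h(1-1/u)g},\ (2^{g/u}S)^h,\ Ch(z+u^{12}g)\Big),$$
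*where $C$ is an absolute constant.*

**Proof.** Let $N$ be the height of the given scheme, and set
$$L=2^r,\quad D=L^{4h},\quad w=u^7,\quad q=2w,\quad \ell=\lceil g/u^2\rceil,\quad \Sigma=192u^2,\quad b=w\Sigma .$$

*Step 1: A code.* Consider words of length $\ell w$ over an alphabet of size $\Sigma$, and put $\tau=\ell w/(32u^2)$. This is an integer, and $\tau\ge gu^3/32\ge4hr$. The fraction of words that agree with a fixed word in at least $\tau$ positions is at most
$$\binom{\ell w}{\tau}\Sigma^{-\tau}\le(\mathrm e/6)^\tau\le1/D .$$
A greedy search therefore finds $D$ words, any two of which agree in fewer than $\tau$ positions.

Cut each word into $\ell$ pieces of length $w$. Represent a piece by the vector in $\{0,1\}^b$ that has one $1$ for each of its $w$ position-symbol pairs. For $j\in[D]$ and $i\in[r]$, let $a_{j,i}$ be the vector of piece number $i\bmod\ell$ of word $j$. Then $\langle a_{j,i},a_{j,i}\rangle=w$.

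For $j'\ne j$, define the *pattern*
$$t(j,j')=(\langle a_{j,i},a_{j',i}\rangle)_{i\le r}\in\{0,\dots,w\}^r .$$
Each piece is used at most $2r/\ell$ times, so every pattern satisfies $\sum_it_i\le2r\tau/\ell\le gw/(16u)$. A pattern is determined by $\ell$ of its entries. Using $\ell\le2g/u^2$ and $128\log u\le u$, we obtain
$$\prod_{i\le r}(1+t_i/w)\le2^{g/(8u)},\qquad \#\{\text{patterns}\}\le(w+1)^\ell\le2^{g/(8u)} . \tag{2}$$

*Step 2: An approximate selector.* Let $H=(\mathbb Z_q^b)^r$, so that $\log|H|=rb\log q\le u^{12}g$. The search in Step 1 takes time $|H|^{O(1)}$. Let $\mathcal H$ be the space of functions $m:H\to\mathcal R^N$, and define the shifts $(\mathrm{Sh}_\alpha m)(y)=m(y-\alpha)$.

For $e\in\{0,1\}^r$, write $e\cdot a_j=(e_ia_{j,i})_{i\le r}\in H$. Define
$$\xi_j(y)=(\langle a_{j,i},y_i\rangle\bmod q)_{i\le r}\in\{0,\dots,2w-1\}^r,\qquad Q=\{0,\dots,w-1\}^r .$$
Let $\Pi_{j,e}$ keep the values $m(y)$ with $\xi_j(y)\in we+Q$ and set the others to zero. Then $\sum_e\Pi_{j,e}=I$. For a query $x\in\{0,1\}^D$, put
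$$W_e(x)=\sum_{j'}x_{j'}\mathrm{Sh}_{e\cdot a_{j'}},\qquad T_{j,e}=\mathrm{Sh}_{-e\cdot a_j}\Pi_{j,e},\qquad P_j(x)=\sum_eW_e(x)T_{j,e}.$$
The operator $W_e(x)$ does not depend on $j$, and $T_{j,e}$ does not depend on $x$. Separating the term $j'=j$ gives
$$P_j(x)=x_jI+E_j(x),\qquad E_j(x)=\sum_{j'\ne j}x_{j'}\sum_e\mathrm{Sh}_{e\cdot a_{j'}-e\cdot a_j}\Pi_{j,e}. \tag{3}$$

*Step 3: The error is a product of width $L$.* Let $\Omega=2^{3g/(8u)}$. We claim that for some $z_1=O(z+\log|H|)$, each family $E_j(x)$ has both of the costs
$$(\Omega2^{-g},\ \Omega S,\ z_1)\qquad\text{and}\qquad(\Omega,\ \Omega,\ z_1). \tag{4}$$

Fix $j$. In the $i$-th factor of $H$, choose a coordinate where $a_{j,i}$ equals $1$ and replace that coordinate by $\langle a_{j,i},y_i\rangle$. This is a group isomorphism $H\cong\mathbb Z_q^r\times H_0$ whose first component is $\xi_j$.

Suppose $t(j,j')=t$, and write $e\cdot t=(e_it_i)_{i\le r}$. The shift $e\cdot a_{j'}-e\cdot a_j$ becomes $(e\cdot t-we,\ \alpha(j',e))$ for some $\alpha(j',e)\in H_0$. For $o'\in Q$, it moves the first component from $o'+we$ to $o'+e\cdot t$. The latter point lies in the box
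$$Q_t=\prod_{i\le r}\{0,\dots,w+t_i-1\}.$$

Now take the Fourier transform over $H_0$. For a character $\chi$ of $H_0$, let
$$\phi_{t,\chi}(e)=\sum_{j'\ne j:\ t(j,j')=t}x_{j'}\,\chi(\alpha(j',e)).$$
This is a vector $\phi_{t,\chi}\in\mathcal R^L$. For $o\in Q_t$, let $M_{t,o,\chi}$ be the $N\times L$ matrix whose column $e$ is $\hat m(o-e\cdot t+we,\chi)$ if $o-e\cdot t\in Q$, and is zero otherwise. Then (3) becomes
$$\widehat{E_j(x)m}\,(o,\chi)=\sum_{t:\ o\in Q_t}M_{t,o,\chi}\,\phi_{t,\chi}. \tag{5}$$

The matrices $M_{t,o,\chi}$ do not depend on $x$. They are obtained from $m$ by one Fourier transform and copying. Since $|H|=|H_0|w^rL$, their total number of entries is
$$\sum_t|H_0|\,|Q_t|\,NL=|H|N\sum_t\prod_i(1+t_i/w)\le2^{g/(4u)}|H|N,$$
where the inequality is (2).

Next, $\phi_{t,\chi}=\sum_{s<q}\zeta^sn_s$ for integer vectors $n_s$ with entries in $[0,D)$. Expanding these entries in binary writes $\phi_{t,\chi}$ as a linear combination of $4hrq$ Boolean vectors. Since $g\ge u^2\ge2^{24}$,
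$$4hrq\le8u^9g\le8g^{5.5}\le2^{\sqrt g/8}\le2^{g/(8u)} .$$
These Boolean vectors can be computed from $x$ in time $|H|^{O(1)}$.

Apply the given scheme to each product in (5). Parts (c), (d) and (e) of Lemma 7 yield the first cost in (4). Using plain multiplication instead, which has $\rho=S=1$, yields the second.

*Step 4: Majority.* Let $f(y)=\sum_If_I\prod_{i\in I}y_i$ be the multilinear integer polynomial that agrees with majority on $\{0,1\}^{2h-1}$. For $v\in\{0,1\}$,
$$f(v+y_1,\dots,v+y_{2h-1})=v+\sum_{|I|\ge h}c_I(v)\prod_{i\in I}y_i \tag{6}$$
with integer coefficients $c_I(v)$. Indeed, flipping fewer than $h$ of $2h-1$ equal bits does not change their majority. So the left side minus $v$ vanishes at $y=(1-2v)\mathbf 1_I$ whenever $|I|<h$. By induction on $|I|$, its coefficients of degree below $h$ are zero.

The new scheme has height $N'=(|H|N)^{2h-1}$. We view the columns $m_1,\dots,m_D$ of its input as elements of $\mathcal H^{\otimes(2h-1)}$. A superscript $(i)$ means that an operator acts on the $i$-th factor. Operators on different factors commute, so (3) and (6) give the exact identity
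$$\sum_jx_jm_j=\sum_jf\big(P_j^{(1)},\dots,P_j^{(2h-1)}\big)m_j-\sum_{|I|\ge h}\sum_jc_I(x_j)\prod_{i\in I}E_j^{(i)}\,m_j . \tag{7}$$

*Step 5: The cost of (7).* The first sum on the right equals
$$\sum_If_I\sum_{\mathbf e=(e^i)_{i\in I}}\Big(\prod_{i\in I}W^{(i)}_{e^i}(x)\Big)p_{I,\mathbf e},\qquad p_{I,\mathbf e}=\sum_j\prod_{i\in I}T^{(i)}_{j,e^i}\,m_j .$$
There are $(1+L)^{2h-1}\le L^{3h}=D/L^h$ vectors $p_{I,\mathbf e}$, and they do not depend on $x$. For each $I$, every input entry is added to exactly one entry of one of these vectors. So all of them are computed with $2^{2h-1}DN'$ additions.

We store their Fourier transforms over $H^{2h-1}$, in which every $W^{(i)}_e(x)$ is diagonal. A query then uses each stored entry once. Since $L\ge2^g$, the first sum has cost $(2^{-gh},2^{2h-1},O(hz_1))$.

For a term of the second sum, use the first cost in (4) on $h$ of the factors in $I$. Use the second cost on the rest of $I$, and the identity matrix on the factors outside $I$. By Lemma 7(a), the term has cost
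$$(\Omega^{2h}2^{-gh},\ \Omega^{2h}S^h,\ O(hz_1)).$$
Different $j$ act on disjoint inputs, so by parts (c), (d) and (e) the sum over $j$ has the same cost. There are $2^{2h-2}$ sets $I$ with $|I|\ge h$. Adding all the terms by part (b), the whole map has cost
$$\big((2\Omega)^{2h}2^{-gh},\ (2\Omega)^{2h}S^h,\ O(hz_1)\big).$$
Finally, $(2\Omega)^2\le2^{g/u}$ and $z_1=O(z+u^{12}g)$. ∎

### 3.4 Iterating the Amplification

**Lemma 10.** *There is an absolute constant $C_1$ with the following property. For every $\eta\in(0,1)$ there are $g_0$ and $C_\eta$ such that, if $g\ge g_0$ and $a\ge C_\eta2^{21\sqrt{\log g}}$, then there is a scheme of cost*
$$\big(2^{-g},\ 2^{\eta g},\ C_\eta\,g\,2^{C_1\sqrt{\log g}}\big).$$

**Proof.** Fix a power of two $u_0\ge\max\{2^{12},16/\eta\}$ and let $u_s=8^su_0$. Start from Lemma 8 with $g_0=u_0^2$, $r_0=g_0+1$ and $S_0=2$. At stage $s$, apply Lemma 9 with $u=h=u_s$. This gives
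$$g_{s+1}=(u_s-1)g_s,\qquad r_{s+1}=4u_sr_s .$$
The hypotheses $u_s^2\le g_s\le r_s\le u_sg_s$ persist, because $g_s$ grows by a factor of at least $64$ and $r_s/g_s$ grows by a factor between $4$ and $8$. Also $\log g_s\ge s^2$. Hence $u_s^7\le u_0^72^{21\sqrt{\log g}}\le a$ as long as $g_s\le g$.

For any choice of $h$, one application of Lemma 9 multiplies $1+(\log S)/g$ by $(1-1/u)^{-1}$. This quantity therefore never exceeds
$$(1+1/g_0)\prod_s(1-1/u_s)^{-1}\le\exp(3/u_0)\le1+\eta/2 .$$
The same application changes $z/g$ to at most $2C(z/g+u^{12})$. Thus $z_s/g_s=O(2^{C_1s})$ for an absolute constant $C_1$.

Given $g$, choose $s$ with $g_s\le g<g_{s+1}$. Perform the last application with
$$h=\lceil g/((1-1/u_s)g_s)\rceil\le u_s .$$
The resulting exponent lies in $[g,2g]$, so the storage overhead is at most $2^{\eta g}$. The bound on $z$ follows from $s\le\sqrt{\log g}$. ∎

**Proof of Theorem 2.** If $n$ is bounded by a constant or $G<2^{g_0}$, multiply directly. Otherwise choose a power of two $a=\Theta(\beta+\log n)$ with $2^a>2n4^\beta$. Then $Mx$ is determined by its image in $\mathcal R$.

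Apply Lemma 10 with $g=\log G\le4\gamma(n)\log n$. For $c\ge C_1+1$ and large $n$, the condition on $a$ holds and $z\le\frac14\log n$. In particular, the height $N$ and width $L$ of the scheme are at most $n^{1/4}$.

Pad $M$ with zeros, cut it into $N\times L$ blocks $M_{ij}$, and store $T(M_{ij})$ for every block. This takes $O(zG^\eta n^2)$ operations.

For a Boolean query with blocks $x^j$, compute each $\Gamma(x^j)$ once. The $i$-th block of the answer is
$$R\sum_j\Gamma(x^j)\,T(M_{ij}).$$
The sums take $O(n^2/G)$ operations in total. Computing the matrices $\Gamma(x^j)$, and applying $R$ once per row block, takes $O(n2^{2z})=O(n^{3/2})=O(n^2/G)$ operations.

A vector of $\beta$-bit integers is an integer combination of $O(\beta)$ Boolean vectors, which gives the stated query time. ∎

Theorem 2 also applies to real matrices after rounding. Suppose $X$ has at most $n$ rows and columns and $\|X\|\le\Delta$. Scale each query to unit maximum norm, and round it and $X$ to $O(\log(n\Delta/\delta))$ bits. This applies $X$ with error $\delta$. When that bit length is polylogarithmic,
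$$\text{preprocessing costs }\tilde O(n^2G^\eta)\text{ and each product costs }\tilde O(n^2/G). \tag{8}$$

## 4. Fast Quadratic Solver

### 4.1 Outline

- We alternately sketch and transpose, obtaining smaller and smaller matrices with larger and larger regularizers. The last one is inverted directly.
- Each system in this chain is solved by Lemma 5, preconditioned by the next one through the Woodbury identity.
- Every matrix in the chain is fixed and is multiplied by many vectors, so we preprocess it with Theorem 2.

We may assume that $d$ exceeds a large constant and, by scaling, that $\mu=1$. We may also assume $k\ge\sqrt d$. Raising $k$ to $\lceil\sqrt d\rceil$ preserves (1) and adds only $O(d^2)$ to $k^\omega$.

Let $\theta=\log^{C_2}d$ for a sufficiently large constant $C_2$. Put $\nu_0=1$, $s_0=d$, and for $t\ge1$,
$$\nu_t=K^2\theta^{4t^2+4t},\qquad s_t=d\,\theta^{-t^2}.$$
Let $J$ be the first $t\ge1$ with $s_t\le k$. Then $\theta^{(J-1)^2}\le d$ and $J\le\sqrt{\log d}+1$. Below, $n_t$ is the number of columns of $X_t$.

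---

**Algorithm 1** Fast Quadratic Solver with Preprocessed Products

**Input:** $V$, $\mathbf b$, $\varepsilon$, $k$, $K$

1. Set $X_0=\mathrm{Sketch}(V,d)$.
2. For $t=1,\dots,J$, set $X_t=\mathrm{Sketch}(X_{t-1},k+s_t)^\top$. Set $X_{J+1}=\mathrm{Sketch}(X_J,n_J)^\top$.
3. Define implicitly $M_t=X_t^\top X_t+\nu_tI$ and $B_t=2(X_{t+1}X_{t+1}^\top+\nu_{t+1}I)$. Compute $M_{J+1}^{-1}$ explicitly.
4. Preprocess $X_t$ and $X_t^\top$ as in (8) with $G_t=\min\{K\theta^{15t},d^{2\gamma(d)}\}$. Preprocess $M_{J+1}^{-1}$ with $G_{J+1}$.
5. Let $\mathrm{Solve}_{J+1}$ apply $M_{J+1}^{-1}$. For $t\le J$, let $\mathrm{Solve}_t$ run Lemma 5 on $(M_t,B_t)$, using $\mathrm{Solve}_{t+1}$ in
$$B_t^{-1}=\tfrac1{2\nu_{t+1}}\big(I-X_{t+1}M_{t+1}^{-1}X_{t+1}^\top\big).$$
6. Starting from $\tilde{\mathbf v}=0$, repeat $\tilde{\mathbf v}\leftarrow\tilde{\mathbf v}+\frac12\mathrm{Solve}_0(\mathbf b-V^\top V\tilde{\mathbf v})$ for $O(\log(1/\varepsilon))$ rounds.

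**Output:** $\tilde{\mathbf v}$

---

### 4.2 Analysis

**Lemma 11.** *With probability at least $1-d^{-10}$,*
$$\tfrac12A\preceq M_0\preceq3A,\qquad M_t\preceq B_t\preceq3(\nu_{t+1}/\nu_t)M_t\quad(0\le t\le J).$$
*Both dimensions of $X_t$ are at most $\bar n_t=d\,\theta^{-t^2+4t+1}$, and $\bar n_t\ge\sqrt d$, for $0\le t\le J+1$. Both dimensions of $X_{J+1}$ are also at most $\theta^2k$.*

**Proof.** For large $C_2$, a sketch with parameter $s$ has at most $\theta s/4$ rows. Hence $n_t\le\frac\theta2\max\{k,s_t\}$ for $1\le t\le J$, and $n_{J+1}\le\theta^2k$. The dimensions of $X_t$ are therefore at most

- $\theta d$ for $t=0$,
- $\theta s_{t-1}$ for $1\le t\le J$,
- $\theta^2k\le\theta^2s_{J-1}$ for $t=J+1$.

Each of these bounds lies between $k$ and $\bar n_t$.

The spectral inequalities follow from Lemma 4 and $A\succeq I$, provided the sketch producing $X_t$ satisfies the hypothesis of that lemma with $\nu=\nu_t$. For $t=0$ and $t=J+1$ it does, because the sketch parameter is the number of columns. For the other sketches, we show by induction that
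$$\Phi_t:=\sum_{i>k}\sigma_i(X_t)^{1/2}\le d\sqrt K\,\theta^{t+1}\qquad(0\le t<J).$$

For $t=0$ this follows from $X_0^\top X_0\preceq2A$ and (1). Assume it for $t-1$. Since $\min\{1,y\}\le y^{1/4}$,
$$\sum_i\min\{1,\sigma_i(X_{t-1})^2/\nu_t\}\le k+\Phi_{t-1}\nu_t^{-1/4}\le k+s_t .$$
So Lemma 4 applies to the sketch producing $X_t$. It gives $\sigma_i(X_t)^2\le\frac32\sigma_i(X_{t-1})^2+\frac12\nu_t$, and $X_t$ has rank at most $n_t$. If $t<J$, it follows that
$$\Phi_t\le2\Phi_{t-1}+n_t\nu_t^{1/4}\le d\sqrt K\,\theta^{t+1}\big(2/\theta+1/2\big)\le d\sqrt K\,\theta^{t+1}.$$
A union bound over the $J+2$ sketches finishes the proof. ∎

**Proof of Theorem 1.** Condition on the event of Lemma 11. Everything after the sketches is deterministic.

We have $\nu_{J+1}\le K^2d^{O(1)}$ and $\|X_{t+1}\|^2\le\frac32\|X_t\|^2+\nu_{t+1}$. So there is a known $\Delta=(dK\operatorname{tr}A)^{O(1)}$, at least $16$, such that $A$ and all $M_t$ and $B_t$ have their eigenvalues in $[1,\Delta]$. For large $d$, the exponent here does not depend on $C_2$. By hypothesis, $\log\Delta$ is polylogarithmic in $d$.

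Put $\delta_t=\Delta^{-20(t+1)}$, and perform all preprocessed products with error $\delta_{J+1}$. This requires polylogarithmically many bits, so (8) applies.

We claim that $\mathrm{Solve}_t$ applies $M_t^{-1}$ with error $\delta_t$. This holds for $t=J+1$. Suppose it holds for $t+1$. Then $M_t$ and $B_t^{-1}$ are applied with error at most $10\Delta\delta_{t+1}\le\delta_t\Delta^{-13}$, and Lemma 5 gives the claim for $t$. For large $C_2$, the number of iterations in $\mathrm{Solve}_t$ is
$$O\big(\sqrt{\nu_{t+1}/\nu_t}\,\log(\Delta/\delta_t)\big)\le\theta\sqrt{\nu_{t+1}/\nu_t}.$$

The eigenvalues of $M_0^{-1}A$ lie in $[1/3,2]$. With an exact solve, a round of line 6 would therefore contract the error in $\|\cdot\|_A$ by $5/6$. The error of $\mathrm{Solve}_0$ adds at most $\delta_0\Delta/2$ to this factor, which remains below $0.9$. This proves correctness.

**Running Time Analysis.** The sketches cost $\tilde O(\mathrm{nnz}(V)+d^2)$. Forming and inverting $M_{J+1}$ costs $\tilde O(k^\omega)$.

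The choice of $G_t$ is admissible in Theorem 2 because $\bar n_t\ge\sqrt d$. Preprocessing at level $t$ costs
$$\tilde O(\bar n_t^2G_t^\eta)\le\tilde O\big(d^2K^\eta\theta^{-2t^2+23t+2}\big)=\tilde O(d^2K^\eta),$$
since the exponent of $\theta$ is bounded above by a constant.

One call to $\mathrm{Solve}_0$ leads to at most $\theta^t\sqrt{\nu_t}\le K\theta^{2t^2+3t}$ calls to $\mathrm{Solve}_t$. An iteration of $\mathrm{Solve}_t$ makes two products at level $t$, two at level $t+1$, and one call to $\mathrm{Solve}_{t+1}$. So there are $O(K\theta^{2t^2+7t+5})$ products at level $t$. By (8), their total cost, which dominates the vector arithmetic, is
$$\tilde O\big(K\theta^{2t^2+7t+5}\,\bar n_t^2/G_t\big)=\tilde O\big(d^2K\theta^{15t}/G_t\big)\le\tilde O\big(d^2+d^{2-2\gamma(d)}K\theta^{15(J+1)}\big).$$
For large $d$,
$$\theta^{15(J+1)}=2^{O(\sqrt{\log d}\,\log\log d)}\le d^{\gamma(d)} .$$
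Summing over the $J+2$ levels, a call to $\mathrm{Solve}_0$ costs $\tilde O(d^2+d^{2-\gamma(d)}K)$. Each round of line 6 makes one such call and spends $O(\mathrm{nnz}(V))$ operations on the residual. Adding the setup costs gives the theorem. ∎

**Proof of Corollary 3.** Round $\mu$ down and $\kappa\mu$ up to powers of four, which changes $\kappa$ by a constant factor. We may assume $\mathbf b\ne0$, so $\|\mathbf b\|\ge1$.

Apply Lemma 5 with $M=A$, $B=\kappa\mu I$, $\Lambda=\kappa$, $\delta=\varepsilon$ and $\Delta=d^{O(1)}$. Rounding each iterate to $O(\log d)$ bits satisfies the condition on $\xi_i$. Compute the $O(\sqrt\kappa\log d)$ products exactly by Theorem 2, with $G=\min\{\sqrt\kappa,d^{\gamma(d)}\}$. Every operation is on $O(\log d)$-bit numbers, and there are $\tilde O(d^2G^\eta+d^2\sqrt\kappa/G)$ operations in total. ∎

## 5. Discussion

The exponent $\gamma(d)$ tends to zero because each application of Lemma 9 loses a constant factor in the ratio between $g$ and the logarithm of the block size. We do not prove a bound with $\gamma$ a positive constant. Such a bound would give a polynomial speedup in $d$ when $K$ is a power of $d$. The base scheme is also far too large for practical use.
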